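# HOW MUCH DOES AVERAGING HELP? MINIMAX EXPONENTS FOR THE MEAN COST OF RECOURSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Audits of algorithmic recourse often summarize a population by its mean recourse cost. When the favorable region is defined by an unknown β-smooth score in dimension d, individual costs can be learned uniformly with exponent β/(2β+d). We ask what is gained by averaging them. For Euclidean cost, full actions, and every d ≥ 2 and β ≥ 2, the minimax exponent for the mean cost is

$$\min\Big\{\frac{\beta}{2\beta+1},\ \frac{3\beta-4}{2\beta+d},\ \frac{\beta}{d}\Big\}.$$

The last term disappears when the design density is known. Averaging therefore leaves the exponent unchanged at β = 2, and removes the dimension from the rate once β is large enough. The middle term is caused by individuals near the centers of curvature of the decision boundary. The upper bound rests on a geometric theorem: the mean distance to any C² boundary has a second-order expansion with a uniform cubic remainder, however complicated the ties between optimal actions are. At a cylinder the cubic term is not a polynomial, which yields the matching lower bound.

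## 1 INTRODUCTION

Algorithmic recourse tells a rejected individual the least change that would produce a favorable prediction. Averaged over a population, this cost describes the decision rule itself. Such averages are used to audit classifiers (Ustun et al., 2019), to compare groups (Gupta et al., 2019), and to measure social burden (Milli et al., 2019).

Anonymous (2026) treats recourse as an estimation problem. The target is defined by the population score $g(z)=\Pr(Y=1\mid X=z)-1/2$, which is seen only through n labeled observations. That paper shows that the cost function can be recovered uniformly over queries at the sharp rate $(\log n/n)^{\beta/(2\beta+d)}$. It also shows that ties between optimal actions prevent uniform recovery of the optimal-action set.

These findings point in opposite directions for the mean cost. Errors on different parts of the boundary should cancel in an average. However, an individual with several nearly optimal actions takes whichever one the error has made cheapest, and such selected errors do not cancel. This leads to our question: *is the mean cost of recourse easier to learn than the individual costs, and do near-ties limit the gain?*

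The answer has three parts. **First**, ties do not obstruct a second-order expansion of the mean cost. **Second**, estimating the terms of this expansion improves the exponent for every β > 2. **Third**, ties do matter at third order, and they determine the minimax exponent at low smoothness.

**Contributions.**

- *Second-order geometry without conditions on ties.* The law of the optimal destination is differentiable in total variation under C² motions of the boundary, with a quadratic remainder. The mean cost then has a second-order expansion with a cubic remainder (Theorem 1).
- *An estimator for every smoothness and dimension.* A multiscale correction of the plug-in estimate attains the exponent in the abstract, without assuming any smoothness of the design density (Theorem 2).
- *Matching lower bounds.* Each of the three terms is necessary (Theorem 4). The second comes from an explicit non-polynomial term created by the focusing of normal rays (Proposition 3).

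## 2 RELATED WORK

**Statistical recovery of recourse.** Integrating the uniform bound of Anonymous (2026) gives exponent β/(2β+d) for the mean cost. We know of no better earlier bound. The lower bounds in that paper use a single bump, whose effect on a mean is much smaller than its effect on one query.

**Functionals of level sets.** Qiao (2021) and Chen & Gao (2025) obtain the rate $n^{-\beta/(2\beta+1)}$ for integrals over level sets and superlevel sets, given enough smoothness. Chen & Gao also prove this rate optimal. Their integrands are local. In contrast, the weight that the mean cost gives to a boundary point depends on distant parts of the boundary, and not smoothly. We locate the smoothness threshold below which the one-dimensional rate fails, and find the exponent that replaces it.

**Distance functions.** Integration along normal rays up to the cut locus is classical (Cannarsa & Cardaliaguet, 2004; Crasta & Malusa, 2007). So is the first shape derivative of integrals of the distance (see Feppon et al., 2020). The cut distance is Lipschitz along sufficiently smooth boundaries (Itoh & Tanaka, 2001; Li & Nirenberg, 2005). Projected measures are 1/2-Hölder stable in Wasserstein distance (Chazal et al., 2010). For finitely many destinations, Kitagawa et al. (2019) prove second-order regularity of the analogous transport functional. Our argument uses the two-point function of Andrews (2012), whose supremum also supplies one-sided bounds in Brendle (2015). We combine such a bound with conservation of mass.

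**Nonlinear functional estimation.** Second-order corrections go back to Bickel & Ritov (1988). Our pairing of resolutions follows Smolyak (1963) and the hyperbolic truncation of Robins et al. (2008). Moment matching for nonsmooth functionals is due to Lepski et al. (1999); see also Cai & Low (2011). Aronow & Lopatto (2026) match moments through a rough design density in variance estimation. Our third lower bound is a simple instance of that idea.

## 3 STATISTICAL FORMULATION

**Data and target.** Let $\mathcal X=[0,1]^d$, with d ≥ 2. We observe n independent pairs in which $X_i$ has density p and $Y_i\mid X_i\sim\mathrm{Bernoulli}(1/2+g(X_i))$. Every destination in $\mathcal X$ is admissible. Queries follow a known probability density $f\in C^3(\mathbb R^d)$ supported in the interior of $\mathcal X$. The target is

$$\Phi(g)=\int\rho_g(x)f(x)\,dx,\qquad \rho_g(x)=\operatorname{dist}(x,\{g\ge0\}).$$

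**The regular class.** Fix β ≥ 2, L, a > 0, and $0<p_-<1<p_+$. The class Θ(β) consists of the pairs (p, g) satisfying the following conditions.

1. The design satisfies $p_-\le p\le p_+$.
2. The score satisfies $|g|\le1/2$ and has β-Hölder norm at most L. Integer β means $C^{\beta-1,1}$.
3. The score has a zero, and
$$|g(z)|\le a\ \Longrightarrow\ |\nabla g(z)|\ge a\ \text{ and }\ \operatorname{dist}(z,\partial\mathcal X)\ge a. \tag{3.1}$$

Thus the boundary is regular and lies inside the cube. Optimal actions need not be unique, and no growth condition is imposed around them.

**Risks and notation.** Define

$$\mathfrak R_n=\inf_{\widehat\Phi}\sup_{(p,g)\in\Theta(\beta)}\mathbb E|\widehat\Phi-\Phi(g)|.$$

Let $\mathfrak R_n(p)$ be the same risk with p fixed and known. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_j$ for the $C^j$ norm. Integrals over hypersurfaces use surface measure. Positive constants c and C may change between lines and depend only on f and the class parameters.

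## 4 LEARNING THE MEAN RECOURSE COST

### 4.1 From boundary motion to mean cost

Let Ω be an open set, representing the unfavorable region. Suppose its boundary $M\subset\mathcal X$ is a nonempty compact C² hypersurface with Ω on one side. Let N be the unit normal pointing into Ω, and put

$$k(z,z')=\frac{2\langle z'-z,N(z)\rangle}{|z'-z|^2}\qquad(z\ne z'\in M).$$

Call Ω *Λ-regular* if $|k|\le\Lambda$ and M has area at most Λ.

For a C² vector field U on $\mathbb R^d$ with $\|U\|_2$ small, set

$$\Omega_U=(\mathrm{Id}+U)(\Omega),\qquad \Psi(U)=\int\operatorname{dist}(x,\Omega_U^c)f(x)\,dx.$$

Almost every $x\in\Omega_U$ has a unique nearest boundary point $z+U(z)$, with $z\in M$. The map $x\mapsto z$ sends $f1_{\Omega_U}\,dx$ to a measure on M with a density $m_U$ (Lemma A.1). This *destination density* records how many individuals are sent to each part of the boundary.

**Theorem 1 (Uniform second-order expansion).** *Let Ω be Λ-regular. The following statements hold for $\|U\|_2\le c$, with constants depending only on d, Λ, and $\|f\|_2$.*

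(i) *There is a linear map $\dot m$ with $\|\dot m[U]\|_{L^\infty(M)}\le C\|U\|_2$ and*

$$\|m_U-m_0-\dot m[U]\|_{L^1(M)}\le C\|U\|_2^2.$$

(ii) *There is a symmetric bilinear form $\mathcal B$ with $|\mathcal B(U,V)|\le C\|U\|_2\int_M|V|$ and*

$$\Big|\Psi(U)-\Psi(0)+\int_Mm_0\langle U,N\rangle-\tfrac12\mathcal B(U,U)\Big|\le C\|U\|_0\|U\|_2^2.$$

**Why ties do not interfere.** The individuals sent to z lie on a normal segment, which ends where another destination becomes preferable. Its length is an infimum of smooth functions of U. Hence $m_U$ lies *below* an affine function of U, up to a quadratic error. Mass lost by one destination is gained by another, so the integral of the shortfall is also quadratic.

### 4.2 A second-order estimator

**Theorem 2 (Upper bounds).** *For all sufficiently large n and every admissible p,*

$$\mathfrak R_n(p)\le C\Big[n^{-\frac{\beta}{2\beta+1}}+\Big(\frac{\log n}{n}\Big)^{\frac{3\beta-4}{2\beta+d}}\Big],$$

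$$\mathfrak R_n\le C\Big[n^{-\frac{\beta}{2\beta+1}}+\Big(\frac{\log n}{n}\Big)^{\frac{3\beta-4}{2\beta+d}}+\Big(\frac{\log n}{n}\Big)^{\frac\beta d}\Big].$$

**Proof idea.** Fit a pilot score at bandwidth $h\asymp(\log n/n)^{1/(2\beta+d)}$. The true boundary is a displacement of the fitted one with $\|U\|_0\lesssim h^\beta$ and $\|U\|_2\lesssim h^{\beta-2}$. Theorem 1 therefore leaves a remainder of order $h^{3\beta-4}$.

The linear term is a surface integral and contributes $n^{-\beta/(2\beta+1)}$. For the quadratic term, we pair coarse estimates of one argument with fine estimates of the other. This gives exponent $(4\beta-4)/(4\beta+d+1)$. That number is the mediant of the first two exponents, so it is never smaller than both. The last term arises because, under unknown design, the local fits need observations in every cell. Appendix B gives the details.

## 5 LIMITS OF AVERAGING

We now examine the cubic remainder. Suppose part of the boundary is a cylinder whose axis passes through the query population. Individuals near the axis have a whole circle of nearly optimal destinations, and small ripples in the boundary decide among them.

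**Proposition 3 (Focusing creates a non-polynomial term).** *On the cylindrical boundary of Appendix C.1, place ν bumps of width h and amplitudes $t_i\eta h^2$, with centers at least 2Ah apart. Let $g_t$ be the resulting score. If A is sufficiently large, $\eta\le A^{-4}$, and $h\le A^{-2}$, then uniformly in $t\in[-1,1]^\nu$,*

$$\Phi(g_t)-\Phi(g_0)=\eta h^{d+1}\sum_{i=1}^\nu\Big\{P_i(t_i)+c_i\eta^2|t_i|^3+O(\eta^2/A)\Big\}.$$

*Here $P_i$ is a polynomial of degree at most three with bounded coefficients, and $c\le c_i\le C$.*

Two priors on the amplitudes can share many moments while having different third absolute moments. The data cannot distinguish such priors. Their mean costs nevertheless differ by $h^{3\beta-4}$, up to logarithms, when $\eta\approx h^{\beta-2}$ and $\nu\approx h^{1-d}$.

**Theorem 4 (Lower bounds).** *Fix f, and let L be sufficiently large and a sufficiently small. Write $\mathfrak R_n(1)$ for the risk under known uniform design. For all sufficiently large n:*

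(i) $\mathfrak R_n(1)\ge c\,n^{-\beta/(2\beta+1)}$.

(ii) $\mathfrak R_n(1)\ge c\,n^{-(3\beta-4)/(2\beta+d)}(\log n)^{-4d-47}$.

(iii) $\mathfrak R_n\ge n^{-\beta/d}e^{-C\sqrt{\log n}}$.

Since $\mathfrak R_n\ge\mathfrak R_n(1)$, Theorems 2 and 4 give

$$\lim_{n\to\infty}\frac{-\log\mathfrak R_n}{\log n}=\min\Big\{\frac{\beta}{2\beta+1},\frac{3\beta-4}{2\beta+d},\frac\beta d\Big\}.$$

For $\mathfrak R_n(1)$, the last entry is omitted.

**What the rates mean.** At β = 2 the mean has the same exponent as the whole cost function. For every β > 2 its exponent is strictly larger. Under known uniform design, the risk is of exact order $n^{-\beta/(2\beta+1)}$ when

$$\beta>\frac{d+5+\sqrt{(d+5)^2+64}}8,$$

and is polynomially larger below this threshold. Not knowing the design changes the exponent exactly when $d>2\beta+1$ and $d(\beta-2)>\beta^2$. This never happens for d ≤ 8.

| (d, β) | All individual costs | Mean, unknown design | Mean, known design |
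|---|---|---|---|
| (8, 2) | 1/6 | 1/6 | 1/6 |
| (8, 3) | 3/14 | 5/14 | 5/14 |
| (8, 4) | 1/4 | 4/9 | 4/9 |
| (12, 4) | 1/5 | 1/3 | 2/5 |

## 6 CONCLUSION

We determined the minimax exponent for the mean cost of recourse. Near-ties between actions leave the first two orders of the mean cost smooth, but produce a non-polynomial third-order term. At low smoothness this term limits what averaging can achieve.

The bounds match up to constants when the first exponent is strictly smallest. A polylogarithmic gap remains in the second regime, and a factor $e^{O(\sqrt{\log n})}$ remains in the third. The estimator uses β and the query density. Binding action constraints are not covered, because optimal moves then need not follow normal rays.

## APPENDIX

| Main-text result | Proof |
|---|---|
| Theorem 1: geometric expansion | Appendix A |
| Theorem 2: upper bounds | Appendix B |
| Proposition 3: cubic term | Sections C.1–C.2 |
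| Theorem 4: lower bounds | Section C.3 |

## A GEOMETRY OF THE DESTINATION LAW

### A.1 Normal rays and the first variation

For small $\|U\|_2$, the map $T=\mathrm{Id}+U$ is a diffeomorphism. The normal to T(M) at T(z) is

$$N_U(z)=\frac{DT(z)^{-\top}N(z)}{|DT(z)^{-\top}N(z)|}.$$

Let $D=1+\operatorname{diam}\mathcal X$, and define

$$k_U(z,z')=\frac{2\langle T(z')-T(z),N_U(z)\rangle}{|T(z')-T(z)|^2},\qquad \frac1{\ell_U(z)}=\max\Big\{\frac1D,\ \sup_{z'\ne z}k_U(z,z')\Big\}.$$

Let $J_U(z,s)$ be the signed Jacobian of the ray map $(z,s)\mapsto T(z)+sN_U(z)$. It equals the tangential Jacobian of T times $\prod_i(1-s\kappa_i)$, where the $\kappa_i$ are the principal curvatures of T(M).

**Lemma A.1 (Ray formulas).** *The destination density is*

$$m_U(z)=\int_0^{\ell_U(z)}f(T(z)+sN_U(z))\,J_U(z,s)\,ds, \tag{A.1}$$

*and the integrand is nonnegative on $[0,\ell_U(z)]$. With $W_U=-m_UN_U$,*

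$$\frac d{dt}\Psi(U+tV)=\int_M\langle V,W_{U+tV}\rangle. \tag{A.2}$$

*Proof.* Let s > 0. Expanding squared distances shows that T(z) is a nearest point of T(M) to $T(z)+sN_U(z)$ exactly when $s\sup_{z'}k_U(z,z')\le1$. It is the only nearest point when this inequality is strict.

The ray map is therefore injective on $\{0<s<\ell_U\}$. It maps $\{0<s\le\ell_U\}$ onto a subset of $\Omega_U$ containing $\Omega_U\cap\mathcal X$. The graph of $\ell_U$ is null, and so is its image under this C¹ map. Each $\kappa_i$ is a limit of values of $k_U(z,\cdot)$, so $J_U\ge0$ for $0\le s\le\ell_U$. The area formula gives (A.1).

For fixed x, the function $t\mapsto\min_{z\in\Omega^c}|z+U(z)+tV(z)-x|$ is $\|V\|_0$-Lipschitz. Its derivative is zero if x lies outside the closure of $\Omega_{U+tV}$. If x lies in $\Omega_{U+tV}$ and has a unique minimizer z, the envelope theorem gives the derivative $-\langle V(z),N_{U+tV}(z)\rangle$. For each t these cases cover almost every x. Dominated convergence gives (A.2). □

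### A.2 A one-sided expansion of the ray length

**Lemma A.2.** *There is a linear map $\dot\ell$ with $\|\dot\ell[U]\|_{L^\infty(M)}\le C\|U\|_2$ such that, everywhere on M,*

$$|\ell_U-\ell_0|\le C\|U\|_2,\qquad \ell_U\le\ell_0+\dot\ell[U]+C\|U\|_2^2.$$

*Proof.* Put $e=(z'-z)/|z'-z|$ and $z_t=z+t(z'-z)$. Define

$$U^{(1)}=\int_0^1DU(z_t)e\,dt,\qquad U^{(2)}=2\int_0^1(1-t)D^2U(z_t)[e,e]\,dt. \tag{A.3}$$

Taylor's formula gives two expressions for the same difference:

$$T(z')-T(z)=|z'-z|\,(e+U^{(1)})=DT(z)(z'-z)+\tfrac12|z'-z|^2U^{(2)}.$$

Using the second in the numerator of $k_U$ and the first in its denominator yields

$$k_U(z,z')=\frac{k(z,z')+\langle DT(z)^{-1}U^{(2)},N(z)\rangle}{|DT(z)^{-\top}N(z)|\;|e+U^{(1)}|^2}. \tag{A.4}$$

This is a smooth function of $DU(z)$, $U^{(1)}$, and $U^{(2)}$, each of which is linear in U and bounded by $C\|U\|_2$. Hence $k_U=k+\dot k[U]+O(\|U\|_2^2)$ uniformly, with $\dot k$ linear and bounded. The first claim follows.

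Compactify the set of triples (z, z′, e) by adding all (z, z, e) with e a unit tangent vector at z. The function k extends continuously by the second fundamental form, and (A.3)–(A.4) extend as well. The suprema defining $\ell_U$ are unchanged. By the measurable maximum theorem (Aliprantis & Border, 2006), we can choose measurably, for each z, a triple maximizing k.

If this maximum is at least 1/D, let $\bar k_U(z)$ be $k_U$ at the chosen triple. Otherwise let $\bar k_U(z)=1/D$. For small U we have $\bar k_U\ge1/(2D)$ and $\ell_U\le1/\bar k_U$, with equality at U = 0. Expanding $1/\bar k_U$ proves the second claim. □

### A.3 Proof of Theorem 1

**Step 1: a pointwise upper bound.** Let $j=(U(z),DU(z),D^2U(z))$. Formula (A.1) has the form $m_U(z)=F_z(j,\ell_U(z))$. The functions $F_z$ have uniformly bounded C² norms on $\{|j|\le c\}\times[0,D]$, because $f\in C^2$ and the curvatures of M are bounded. Moreover, $\partial_\ell F_z(0,\ell_0(z))\ge0$ by Lemma A.1. Set

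$$\dot m[U](z)=\partial_jF_z(0,\ell_0)[j]+\partial_\ell F_z(0,\ell_0)\,\dot\ell[U](z).$$

Taylor's formula and Lemma A.2 give

$$E_U:=m_U-m_0-\dot m[U]\le C\|U\|_2^2\quad\text{on }M. \tag{A.5}$$

**Step 2: conservation of mass.** The total mass is

$$\int_Mm_U=\int_{\Omega_U}f=\int_\Omega f(z+U)\det(\mathrm{Id}+DU)\,dz.$$

The right side is affine in U up to $O(\|U\|_2^2)$. Thus $\int_ME_U=\lambda(U)+O(\|U\|_2^2)$ for some linear functional λ. By (A.5), $\lambda(U)\le C\|U\|_2^2$ for all small U. Replacing U by ±tU and letting t ↓ 0 shows that λ = 0. Consequently,

$$\int_M|E_U|=2\int_M(E_U)_+-\int_ME_U\le C\|U\|_2^2.$$

This proves (i).

**Step 3: the expansion and its symmetry.** Since $N_U$ is a smooth function of DU, part (i) provides a linear map $\dot W$ such that

$$\|\dot W[U]\|_{L^\infty}\le C\|U\|_2,\qquad \|W_U-W_0-\dot W[U]\|_{L^1}\le C\|U\|_2^2.$$

Define $\mathcal B(U,V)=\int_M\langle V,\dot W[U]\rangle$. Integrating (A.2) along $t\mapsto tU$ gives the expansion in (ii). Finally,

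$$\Psi(tU+tV)-\Psi(tU)-\Psi(tV)+\Psi(0)=t\int_0^1\!\!\int_M\langle V,W_{tU+stV}-W_{stV}\rangle\,ds=t^2\mathcal B(U,V)+O(t^3).$$

The left side is symmetric in U and V, so $\mathcal B$ is symmetric. □

## B ESTIMATOR CONSTRUCTION AND UPPER BOUNDS

Split the data into three equal parts, discarding at most two observations. In this appendix n denotes the size of one part, which affects only constants. For $0<b\le1$, write

$$\|\phi\|_{(b)}=\|\phi\|_0+b\|\phi\|_1+b^2\|\phi\|_2.$$

### B.1 Local fits and the pilot

For dyadic b, partition $\mathcal X$ into cubes I of side b with centers $z_I$. Let $v_I(z)$ list the monomials in $(z-z_I)/b$ of degree less than β. Choose a smooth partition of unity $\chi_I$ on $\mathcal X$, supported in the tripled cubes 3I, with $\|\chi_I\|_j\le Cb^{-j}$ for j ≤ 3. A *fit at scale b* is

$$G_b=\sum_I\chi_I\,\widehat\vartheta_I^{\top}v_I.$$

Under unknown design, $\widehat\vartheta_I$ is the least-squares coefficient of $Y_i-1/2$ on $v_I(X_i)$ among the observations in I. It is set to zero if the Gram matrix is singular. Under known design, we use

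$$\widehat\vartheta_I=\Big(\int_Iv_Iv_I^\top\Big)^{-1}\frac1n\sum_{X_i\in I}\frac{v_I(X_i)(Y_i-1/2)}{p(X_i)}.$$

The matrices $(nb^d)^{-1}\sum_{X_i\in I}v_I(X_i)v_I(X_i)^\top$ have expectations with eigenvalues between two positive constants. Their summands have norm at most $C/(nb^d)$. The matrix Chernoff inequality (Tropp, 2012) and a union bound therefore give a *design event* of probability at least 1 − C/n. On this event their eigenvalues lie in [c, C] for all I and all dyadic b with $nb^d\ge C_1\log n$. In particular, each such cube contains at most $Cnb^d$ observations.

Let $\vartheta_I$ be the coefficient vector of the Taylor polynomial of g at $z_I$. Both constructions reproduce polynomials in expectation, so $|\mathbb E\widehat\vartheta_I-\vartheta_I|\le Cb^\beta$. For least squares, expectations here and below are conditional on a design in the design event, and we require $nb^d\ge C_1\log n$.

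Enumerate the coordinates of the vectors $\chi_Iv_I$ as $\phi_\lambda$. For β > 2, call e an *error at scale b* if

$$e=r+\xi,\quad \xi=\sum_\lambda\xi_\lambda\phi_\lambda,\quad \|r\|_{(b)}\le Cb^\beta,\quad \mathbb E\xi_\lambda=0,\quad \operatorname{Cov}\big((\xi_\lambda)_\lambda\big)\preceq\frac C{nb^d}\mathrm{Id}, \tag{B.1}$$

where r is nonrandom. Then $g-G_b$ is an error at scale b. The bound on r follows from Taylor's theorem. For least squares, the covariance bound follows from conditional independence and the eigenvalue bounds. Under known design, each observation affects only one cube. Its second-moment matrix is therefore block diagonal, with blocks of norm $O(b^{-d})$, and no lower bound on b is needed.

The pilot $\widehat g$ is the least-squares fit on the first subsample at a dyadic scale $h\asymp(\log n/n)^{1/(2\beta+d)}$. Hoeffding's inequality gives $\max_I|\widehat\vartheta_I-\vartheta_I|\le Ch^\beta$ with probability at least 1 − C/n. On this event $\|g-\widehat g\|_0\le Ch^\beta$.

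**The case β = 2.** For ε ≤ a, flowing along ∇g moves every point of $\{g\ge-\varepsilon\}$ into $\{g\ge\varepsilon\}$ within distance 2ε/a. Hence $|\Phi(\widehat g)-\Phi(g)|\le Ch^\beta$, as in Theorem 2 of Anonymous (2026). Since 3β − 4 = β, the plug-in estimate proves our Theorem 2 in this case. It is set to zero if $\{\widehat g\ge0\}$ is empty.

From now on β > 2, and we write $\delta=g-\widehat g$. On the pilot event,

$$\|\delta\|_{(h)}\le Ch^\beta,\qquad \|\widehat g\|_3\le C(1+h^{\beta-3})\le C/h. \tag{B.2}$$

For the second bound, subtract the Taylor polynomial at $z_I$ from $\widehat g$ on I. The Taylor polynomial has bounded derivatives. The difference is a combination of the $\phi_\lambda$ with coefficients $O(h^\beta)$.

### B.2 Expansion in the score

Let $M=\{\widehat g=0\}$ and $\Omega=\{\widehat g<0\}$. If $\widehat g<0$ on $\partial\mathcal X$, add the exterior of the cube to Ω.

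By (3.1), g takes both values ±a. For large n, (B.2) therefore implies that M is nonempty, that $\|\widehat g\|_2\le C$, and that $\widehat g$ satisfies (3.1) with a/2 in place of a. It follows that M is covered by boundedly many graphs of bounded slope. Taylor's theorem gives $|k|\le C$, so Ω is Λ-regular for a fixed Λ. Put

$$[\psi]_b=\int_M(|\psi|+b|\nabla\psi|).$$

At scale b we have $[\phi_\lambda]_b\le Cb^{d-1}$, and at most $Cb^{1-d}$ of these numbers are nonzero.

**Lemma B.1.** *There are a linear form $\mathcal L$ and a symmetric bilinear form $\mathcal H$, depending only on $\widehat g$ and f, such that under (B.2),*

$$|\Phi(g)-\Phi(\widehat g)-\mathcal L(\delta)-\mathcal H(\delta,\delta)|\le Ch^{3\beta-4}.$$

*Moreover, $|\mathcal L(\psi)|\le C\int_M|\psi|$, and for all $b,b'\in[h^2,h]$,*

$$|\mathcal H(\phi,\psi)|\le Cb^{-2}\|\phi\|_{(b)}[\psi]_{b'}. \tag{B.3}$$

*Proof.* **Step 1: the displacement.** On $E=\{|\widehat g|<a/2\}$, set $V=\nabla\widehat g/|\nabla\widehat g|^2$. Then $|V|+|DV|\le C$ and $|D^2V|\le C/h$. For $z\in E$ and $|s|\le c$, the derivative of $s\mapsto g(z+sV(z))$ is at least 1/2. The equation

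$$g(z+u(z)V(z))=\widehat g(z) \tag{B.4}$$

therefore has a unique small solution u. It is C² and satisfies $|u|\le2|\delta|$.

Put $w=uV$ and $z^+=z+w(z)$. Differentiating (B.4) gives

$$(\mathrm{Id}+Dw)^\top\nabla g(z^+)=\nabla\widehat g(z),$$

$$(\mathrm{Id}+Dw)^\top D^2g(z^+)(\mathrm{Id}+Dw)+\langle\nabla g(z^+),D^2w\rangle=D^2\widehat g(z).$$

In each equation, the highest derivative of u has coefficient $\langle\nabla g(z^+),V\rangle\ge1/2$. The first equation gives $|\nabla u|\le Ch^{\beta-1}$. The second gives

$$|D^2u|\le C\big(\|\delta\|_2+|u|^{\min\{1,\beta-2\}}+|\nabla u|+|u|/h\big)\le Ch^{\beta-2}.$$

Let ζ be a fixed smooth function of $\widehat g$, with values in [0, 1], equal to one where $|\widehat g|\le a/4$ and supported in E. The field $U=\zeta uV$ satisfies $\|U\|_0\le Ch^\beta$ and $\|U\|_2\le Ch^{\beta-2}$.

The numbers $g(z+U(z))$ and $\widehat g(z)$ are equal where $|\widehat g|\le a/4$, and differ by $O(h^\beta)$ elsewhere. They therefore have the same sign everywhere. Hence $\Phi(g)=\Psi(U)$ and $\Phi(\widehat g)=\Psi(0)$.

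**Step 2: the two forms.** Write $\kappa=D^2\widehat g[V,V]$. On M, Taylor expansion of (B.4) gives

$$0=u+\tfrac12\kappa u^2+\delta+u\,\partial_V\delta+O(|u|^3/h+u^2\|\delta\|_2).$$

It follows first that $u=-\delta+O(h^{2\beta-1})$, and then that

$$u=-\delta+\delta\,\partial_V\delta-\tfrac12\kappa\delta^2+O(h^{3\beta-2}). \tag{B.5}$$

Let $U_\phi=-\zeta\phi V$ and $\mu=m_0/|\nabla\widehat g|$. Define

$$\mathcal L(\phi)=-\int_M\mu\phi,\qquad \mathcal H(\phi,\psi)=\tfrac12\mathcal B(U_\phi,U_\psi)+\tfrac12\int_M\mu\,(\phi\,\partial_V\psi+\psi\,\partial_V\phi-\kappa\phi\psi).$$

The linear term of Theorem 1(ii) is $-\int_Mm_0\langle U,N\rangle=\int_M\mu u$, into which we substitute (B.5). For its quadratic term, symmetry gives

$$|\mathcal B(U,U)-\mathcal B(U_\delta,U_\delta)|=|\mathcal B(U+U_\delta,U-U_\delta)|\le Ch^{\beta-2}h^{2\beta-1}.$$

This proves the expansion. Bound (B.3) follows from $\|U_\phi\|_2\le C(\|\phi\|_2+\|\phi\|_0/h)$ and $1/b'\le h^{-2}\le b^{-2}$. □

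For a fixed pilot and smooth φ, the same calculation gives $\Phi(\widehat g+t\phi)=\Phi(\widehat g)+t\mathcal L(\phi)+t^2\mathcal H(\phi,\phi)+O(t^3)$. Thus the forms are limits of difference quotients, and are measurable in the data.

### B.3 Linear and bilinear errors

Condition on a pilot satisfying (B.2).

**Lemma B.2.** *If e is an error at scale b, then $\mathbb E|\mathcal L(e)|\le C\{b^\beta+(nb)^{-1/2}\}$. If e and e′ are independent errors at scales b and b′, with $h^2\le b'\le b\le h$, then*

$$\mathbb E|\mathcal H(e,e')|\le C\Big\{b^{\beta-2}b'^{\beta}+\frac{b^{\beta-2}}{\sqrt{nb'}}+\frac1{n\,b^{1+d/2}\,b'^{3/2}}\Big\}.$$

*Proof.* If a linear form satisfies $|\mathcal A(\psi)|\le[\psi]_b$, then (B.1) gives

$$\mathbb E\,\mathcal A(\xi)^2\le\frac C{nb^d}\sum_\lambda[\phi_\lambda]_b^2\le\frac C{nb}. \tag{B.6}$$

This proves the first claim.

Write $e=r+\xi$ and $e'=r'+\xi'$. By (B.3) and (B.6),

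$$|\mathcal H(r,r')|\le Cb^{\beta-2}b'^\beta,\qquad \mathbb E|\mathcal H(r,\xi')|\le\frac{Cb^{\beta-2}}{\sqrt{nb'}},\qquad \mathbb E|\mathcal H(r',\xi)|\le\frac{Cb'^{\beta-2}}{\sqrt{nb}}.$$

The third bound is at most the second.

It remains to treat $\mathcal H(\xi,\xi')$. Let $H_{\lambda\lambda'}=\mathcal H(\phi_\lambda,\phi'_{\lambda'})$, where the primed basis has scale b′. By (B.3), every entry is at most $Cb^{-2}b'^{d-1}$ in absolute value.

Any signed sum of the $\phi'_{\lambda'}$ has bounded $\|\cdot\|_{(b')}$ norm. Symmetry and (B.3), with the two scales exchanged, therefore give

$$\sum_{\lambda'}|H_{\lambda\lambda'}|\le Cb'^{-2}[\phi_\lambda]_b.$$

Summing over λ yields $\sum|H_{\lambda\lambda'}|\le Cb'^{-2}$, and so $\sum H_{\lambda\lambda'}^2\le Cb^{-2}b'^{d-3}$. Independence and the covariance bounds now give

$$\mathbb E\,\mathcal H(\xi,\xi')^2\le\frac{C\sum H_{\lambda\lambda'}^2}{n^2b^db'^d}\le\frac C{n^2b^{d+2}b'^3}.\qquad□$$

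### B.4 Proof of Theorem 2

**The estimator.** Let $R=n^{-\beta/(2\beta+1)}+h^{3\beta-4}$. Under unknown design, add $(2^dC_1\log n/n)^{\beta/d}$ to R. Choose a dyadic $\bar b\in[R^{1/\beta},2R^{1/\beta})$. Put $b_j=2^{-j}h$, and let J be the least nonnegative integer with $(hb_J)^{\beta-1}\le R$.

Let G and G′ denote fits on the second and third subsamples. Set $\delta_0=\delta_0'=0$, and for j ≥ 1 set $\delta_j=G_{b_j}-\widehat g$ and $\delta_j'=G'_{b_j}-\widehat g$. The estimator is

$$\widehat\Phi=\Phi(\widehat g)+\mathcal L(G_{\bar b}-\widehat g)+\sum_{j=1}^J\mathcal H(\delta_j-\delta_{j-1},\,\delta'_{J-j}),$$

clipped to $[0,\sqrt d]$. We return zero if the pilot has no zero or fails (3.1) with a/2 in place of a.

Failure of the pilot or design events contributes at most C/n ≤ CR to the risk. The remainder in Lemma B.1 is at most CR. Since $R^{2\beta+1}\ge n^{-\beta}$,

$$(nb)^{-1/2}\le CR\qquad\text{whenever }b\ge R^{1/\beta}/2. \tag{B.7}$$

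By Lemma B.2, the expected error of the linear term is at most CR.

**The quadratic term.** If J = 0, then $|\mathcal H(\delta,\delta)|\le Ch^{2\beta-2}\le CR$ and the proof is complete. Suppose J ≥ 1. Then $b_J>R^{1/(\beta-1)}/(2h)$.

Since $\beta(\beta-1)-(3\beta-4)=(\beta-2)^2\ge0$, we have $R\ge h^{\beta(\beta-1)}$. This gives $b_J\ge R^{1/\beta}/2$. Also, $R\ge h^{3\beta-4}$ gives $b_J\ge h^2$ for large n. All scales used therefore satisfy the requirements of (B.1), (B.3), and (B.7).

Put $e_j=\delta-\delta_j$ and $e_j'=\delta-\delta_j'$. These are errors at scale $b_j$, including at j = 0, where the random part vanishes. Telescoping gives

$$\mathcal H(\delta,\delta)-\sum_{j=1}^J\mathcal H(\delta_j-\delta_{j-1},\delta'_{J-j})=\mathcal H(e_J,e_0')+\sum_{j=1}^J\mathcal H(e_{j-1}-e_j,e'_{J-j}).$$

The right side is a signed sum of distinct terms $\mathcal H(e_i,e_j')$ with $i+j\in\{J-1,J\}$.

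Set $b_*=R^{1/(2\beta-2)}$. In each term, the larger scale b and the smaller scale b′ satisfy $bb'\asymp b_*^2$. Each value of b occurs at most four times. Lemma B.2 and (B.7) bound the expected absolute error by

$$C\sum_{\substack{b\text{ dyadic}\\ cb_*\le b\le h}}\Big\{b_*^{2\beta}b^{-2}+Rb^{\beta-2}+n^{-1}b_*^{-3}b^{(1-d)/2}\Big\}\le C\big\{R+n^{-1}b_*^{-(d+5)/2}\big\}.$$

Finally, multiply the inequalities $R^{2\beta+1}\ge n^{-\beta}$ and $R^{2\beta+d}\ge cn^{-(3\beta-4)}$. The result is $R^{4\beta+d+1}\ge cn^{-(4\beta-4)}$, which is equivalent to $n^{-1}b_*^{-(d+5)/2}\le CR$. The total risk is at most CR. □

## C LOWER BOUNDS FOR THE MEAN COST

### C.1 A fixed cylindrical baseline

Move the origin to a point where f > 0, and choose the unit of length so that $B(0,7)\subset\mathcal X$. This fixed rescaling changes only constants. Write $z=(x,y)\in\mathbb R^2\times\mathbb R^{d-2}$, and let θ be the polar angle of x. When d = 2, the variable y is absent.

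Choose a smooth function ω on [0, ∞) with ω = 0 on [0, 2], $0\le\omega''\le1$, and ω(5) > 1. Choose a smooth, strictly increasing S with $S(s)=\sqrt s-1$ for s ≥ 1/4. Define

$$g_0(x,y)=c_0\,S\big(|x|^2+\omega(|y|)\big),$$

with $c_0>0$ small enough that $|g_0|\le1/8$. The unfavorable region $\Omega=\{|x|^2+\omega(|y|)<1\}$ is smooth, convex, and contained in B(0, 6). The gradient of $g_0$ does not vanish on its boundary M.

Fix $0<y_0\le1/2$ such that f ≥ f(0)/2 on $B(0,2y_0)$. The *band* is the part $\{|x|=1,\ |y|<y_0\}$ of M, with coordinates v = (θ, y). For z in the band and any $z'\in M$,

$$k(z,z')=\frac{|x'-x|^2+\omega(|y'|)}{|z'-z|^2}\le1-\frac{|y'-y|^2}{2|z'-z|^2}, \tag{C.1}$$

because $\omega(|y'|)\le|y'-y|^2/2$. Also k = 1 when y′ = y. On the band, therefore, $\ell_0=1$ and

$$m_0(z)=\int_0^1f((1-s)x,y)(1-s)\,ds\ge c.$$

**Perturbations.** Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and χ = 1 on [−1/2, 1/2]. For small b, and smooth u compactly supported in the band with $|u|<b/2$, define

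$$g=g_0+c_0\,u(\theta,y)\,\chi\Big(\frac{|x|-1}b\Big),\qquad U=-u(\theta,y)\,\chi\big(2(|x|-1)\big)\Big(\frac x{|x|},0\Big). \tag{C.2}$$

Both operations replace the band by the surface $|x|=1-u(\theta,y)$. Hence $\Phi(g)=\Psi(U)$.

In each testing construction below, $\sup|D^ju|\le Cb^{\beta-j}$ for $j\le\lceil\beta\rceil$. Thus $g-g_0$ has bounded β-Hölder norm and tends to zero in C¹. All the scores belong to Θ(β) for fixed large L and small a, and their label probabilities lie in [1/4, 3/4]. If f is supported in B(0, 1/2), every query is also unfavorable with a fixed margin, as required in Anonymous (2026).

Finally, fix a nonzero smooth ψ ≥ 0 supported in the unit ball of $\mathbb R^{d-1}$. A *bump* of width h and amplitude ε at $v_i=(\theta_i,y_i)$, where $|y_i|\le y_0/2$, is $\varepsilon\psi((v-v_i)/h)$. The family in Proposition 3 is (C.2) with b = h and

$$u(v)=\eta h^2\sum_{i=1}^\nu t_i\,\psi\big((v-v_i)/h\big).$$

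### C.2 The cubic term

For $\phi\in C_c^\infty(\mathbb R^{d-1})$, define

$$\mathcal K\phi(\xi)=\sup_{s\ne0}\frac{2\{\phi(\xi+se_1)-\phi(\xi)-s\,\partial_1\phi(\xi)\}}{s^2},$$

$$\mathcal Q\phi=\tfrac12(\mathcal K\phi)^2-\mathcal K\phi\;\partial_1^2\phi,\qquad \mathcal E(\phi)=\int\phi\,\mathcal Q\phi.$$

The function $\mathcal K\phi$ is bounded and nonnegative. The next lemma is a counterpart of the loss of energy at shocks in Burgers' equation.

**Lemma C.1.** *$\mathcal E(\phi)>0$ for every nonzero φ.*

*Proof.* By Fubini's theorem it suffices to treat one variable. For s > 0, let $w_s(\xi)=s\xi^2/2-\phi(\xi)$. Let $V_s\ge0$ be the difference between $w_s$ and its convex envelope.

The inequality $\mathcal K\phi(\xi)\le s$ says exactly that the tangent to $w_s$ at ξ lies below $w_s$ everywhere. Thus $\{\mathcal K\phi>s\}=\{V_s>0\}$. This open set is bounded, because $\mathcal K\phi$ tends to zero at infinity. It is nonempty for $0<s<\max\phi''$.

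On each of its components the envelope is affine. There $V_s''=s-\phi''$, and $V_s=V_s'=0$ at both endpoints. Integration by parts on a component gives

$$\int\phi\,(s-\phi'')=\int\phi''V_s=\int(s-V_s'')V_s=s\int V_s+\int(V_s')^2>0.$$

Since $\mathcal Q\phi=\int_0^\infty1\{\mathcal K\phi>s\}(s-\phi'')\,ds$, summing over components and integrating in s proves the claim. □

The functional $\mathcal E$ is positively homogeneous of degree three. Applying the lemma to ψ and −ψ gives

$$\mathcal E(t\psi)=\alpha_1t^3+\alpha_2|t|^3,\qquad \alpha_2=\tfrac12\{\mathcal E(\psi)+\mathcal E(-\psi)\}>0. \tag{C.3}$$

**Proof of Proposition 3.** We have $\|U\|_j\le C\eta h^{2-j}$ for j ≤ 3. Fix z with coordinates $v_i+h\xi$, where $|\xi|\le1$, and abbreviate $K=\mathcal K(t_i\psi)(\xi)$.

**Step 1: competitors on the same circle.** Put $k^1(z,z')=\langle U^{(2)},N(z)\rangle$. By (A.4),

$$k_U=k+k^1+O(\eta h).$$

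Always $|k^1|\le C\eta$. If $|z'-z|\ge Ah/2$, then

$$|k^1|\le C\Big(\frac{\|U\|_0}{|z'-z|^2}+\frac{\|U\|_1}{|z'-z|}\Big)\le C\eta/A.$$

Let σ be the supremum of $k^1(z,\cdot)$ on the circle y′ = y. At angular separation $0<|\alpha|\le\pi$, suppressing y,

$$k^1=\frac{u(\theta+\alpha)\cos\alpha-u(\theta)-u_\theta(\theta)\sin\alpha}{1-\cos\alpha}=\frac{2\{u(\theta+\alpha)-u(\theta)-\alpha u_\theta(\theta)\}}{\alpha^2}+O(\eta h).$$

For $|\alpha|\le Ah$, only the ith bump contributes. The last quotient is then η times the quotient defining K at s = α/h. For $|\alpha|>Ah$, both quantities are O(η/A). Therefore $\sigma=\eta K+O(\eta/A)$. In particular, $\sigma\ge-C\eta/A$.

**Step 2: all other competitors.** We claim that $k+k^1\le1+\sigma+C\eta/A$ for every $z'\in M$. There are three cases.

- If $|z'-z|\ge Ah/2$, the claim follows from k ≤ 1 and $|k^1|\le C\eta/A$.
- If $|y'-y|\ge C_2\sqrt\eta\,|z'-z|$, with $C_2$ large, then (C.1) gives $k+k^1\le1$.
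- Otherwise z′ is on the cylinder, and $z''=(x',y)\ne z$ is on the circle. The directions from z to z′ and to z″ differ by $O(\sqrt\eta)$, and $|z'-z''|\le C\sqrt\eta\,Ah$.

In the third case, (A.3) gives

$$|k^1(z,z')-k^1(z,z'')|\le C\sqrt\eta\,(Ah\|U\|_3+\|U\|_2)\le C\eta^{3/2}A\le C\eta/A.$$

This proves the claim. Since k = 1 on the circle, Steps 1 and 2 yield

$$\ell_U(z)=1-\eta K+O(\eta/A). \tag{C.4}$$

**Step 3: the destination density.** Split the integral (A.1) at s = 1. The integral over [0, 1] is a C³ function of $(U(z),DU(z),D^2U(z))$. This vector is $t_i$ times a fixed vector of size O(η). The integral therefore equals $P_z(t_i)+O(\eta^3)$, where $P_z$ is a quadratic polynomial with bounded coefficients.

For $|s-1|\le C\eta$, the point $T(z)+sN_U(z)$ is within O(η + h) of $(0,y_i)$. The tangential Jacobian is 1 + O(ηh). In the band coordinates, the shape operator is $\operatorname{diag}(1,0,\dots,0)+D^2u+O(\eta h)$. The integrand in (A.1) is consequently

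$$f(0,y_i)(1-s-u_{\theta\theta})+O(\eta^2+\eta h).$$

Integrate from 1 to $\ell_U$, using (C.4) and $u_{\theta\theta}=\eta t_i\partial_1^2\psi(\xi)$. We obtain

$$m_U(z)=P_z(t_i)-\eta^2f(0,y_i)\,\mathcal Q(t_i\psi)(\xi)+O(\eta^2/A). \tag{C.5}$$

**Step 4: the mean cost.** For $0\le\tau\le1$, we have $\langle U,N_{\tau U}\rangle=u\,(1-\frac12|N-N_{\tau U}|^2)=u\,(1+O(\eta^2h^2))$. By (A.2),

$$\Psi(U)-\Psi(0)=-\int_0^1\!\!\int_Mu\,\{m_{\tau U}+O(\eta^2h^2)\}\,d\tau.$$

Insert (C.5) with τt in place of t. The $P_z$ terms give cubic polynomials. Since $\mathcal Q$ is positively homogeneous of degree two, the other main term from bump i is

$$\eta h^{d+1}\cdot\tfrac13\eta^2f(0,y_i)\,\mathcal E(t_i\psi).$$

Equation (C.3) completes the proof. □

### C.3 Proof of Theorem 4

We use the method of two priors (Tsybakov, 2009). Suppose the two mixture laws of the sample have total variation distance at most 1/2. Suppose also that $|\varphi_0-\varphi_1|=\Delta$, and that under prior j the inequality $|\Phi-\varphi_j|\le\Delta/4$ has probability tending to one. Then the minimax risk is at least Δ/20 for large n. Indeed, choosing the $\varphi_j$ nearer to an estimate defines a test, which errs with probability at least 1/4 under one prior.

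**(i) A thin layer.** In (C.2), take $b=cn^{-1/(2\beta+1)}$ and $u=b^\beta\psi_0(y)$. Here $\psi_0\ge0$ is smooth, nonzero, and compactly supported in $|y|<y_0$; when d = 2, take $\psi_0=1$.

Under uniform design, the Kullback–Leibler divergence between the sample laws for g and $g_0$ is at most $Cnb^{2\beta+1}$. Pinsker's inequality gives total variation at most 1/2 for small c. Theorem 1 and $m_0\ge c$ give $\Phi(g_0)-\Phi(g)\ge cb^\beta$. This proves (i).

**(ii) Focusing.** If $d\le4\beta-7$, then β > 2 and $d<4\beta-5-4/\beta$. The latter inequality is equivalent to $\beta/(2\beta+1)<(3\beta-4)/(2\beta+d)$, so (i) implies (ii).

Assume therefore that $d>4\beta-7$. Use uniform design and Proposition 3 with

$$h=n^{-1/(2\beta+d)},\qquad A=(\log n)^4,\qquad \eta=h^{\beta-2}A^{-4},\qquad \nu\asymp(Ah)^{1-d}.$$

Let $q=\lceil\log n\rceil$. Let $E_q$ be the error of best uniform approximation to $|t|^3$ on [−1, 1] by polynomials of degree at most q. Bernstein (1938) proved that $q^3E_q$ has a positive limit. By Hahn–Banach duality, there are two probability measures on [−1, 1] with equal moments through order q whose means of $|t|^3$ differ by $2E_q$. Draw the $t_i$ independently from one or the other.

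*Separation.* Let $\varphi_j$ be $\Phi(g_0)$ plus the mean, under prior j, of the main terms in Proposition 3. The polynomial terms have equal means, so

$$\Delta\asymp\nu\eta^3h^{d+1}q^{-3}\asymp h^{3\beta-4}(\log n)^{-4d-47}.$$

The remainder in Proposition 3 is $O(\Delta q^3/A)=o(\Delta)$. The main terms have standard deviation at most $C\eta h^{d+1}\sqrt\nu$. Its ratio to Δ is at most

$$\frac{Cq^3}{\eta^2\sqrt\nu}\le h^{(d-4\beta+7)/2}(\log n)^C\longrightarrow0.$$

Chebyshev's inequality gives the required concentration.

*Indistinguishability.* Relative to $g_0$, bump i contributes the likelihood factor $\prod_{l=1}^n(1+t_iZ_l)$. Under $g_0$, the $Z_l$ are independent and centered, with

$$n\,\mathbb EZ_l^2\le Cn(\eta h^2)^2h^d=CA^{-8}.$$

Expand this factor as $\sum_jt_i^j\,\mathsf e_j(Z)$, where $\mathsf e_j$ is the jth elementary symmetric polynomial. These polynomials are orthogonal, and $\mathbb E\,\mathsf e_j(Z)^2\le(CA^{-8})^j$. The terms with j ≤ q have equal averages under the two priors. The two averaged factors therefore differ by at most $C(CA^{-8})^{q/2}$ in $L^2$.

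Given the design, both mixture laws are products over the disjoint bump supports. Summing over bumps and averaging over the design bounds their total variation distance by $C\nu(CA^{-8})^{q/2}$. This tends to zero, since ν ≤ n. Part (ii) follows.

**(iii) An unknown design.** For β = 2 this follows from (ii), so assume β > 2. Let $q=\lceil\sqrt{\log n}\rceil$, and define b by $nb^d=e^{-2q}$.

Choose $\nu\asymp b^{1-d}$ bump centers at mutual distance at least 7b. Let $u_i$ be the bump of width b and amplitude $b^\beta$ at the ith center, and let $\delta_i$ be its score perturbation in (C.2). It is supported in the ball $E_i$ of radius 2b around that center. Let $E_i'$ be the adjacent concentric shell of equal volume. The cells $E_i\cup E_i'$ are disjoint.

For $0\le s_i\le s_0:=\min\{1-p_-,\,p_+-1\}$, set

$$p=1+\sum_is_i(1_{E_i}-1_{E_i'}),\qquad g=g_0+\sum_i\frac{\delta_i}{1+s_i},$$

where p is the density relative to uniform design. The joint density $p\,(1/2\pm g)$ is affine in $s_i$ on the ith cell, and does not depend on $s_i$ elsewhere. In particular, on $E_i$ it equals $(1+s_i)(1/2\pm g_0)\pm\delta_i$.

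Draw the $s_i$ independently, giving $ls_0/q$ probability $2^{1-q}\binom ql$. One prior uses the even $l\in\{0,\dots,q\}$, and the other uses the odd l. Their moments agree through order q − 1. The mixture densities therefore coincide on samples with fewer than q points in every cell. Under either mixture, the remaining samples have probability at most

$$\nu(Cnb^d)^q\le Cn\,e^{2q}C^qe^{-2q^2}\longrightarrow0.$$

On the other hand, the two means of $1/(1+s_i)$ differ by

$$2^{1-q}\sum_{l=0}^q\binom ql\frac{(-1)^l}{1+ls_0/q}=\frac{2^{1-q}\,q!\,(s_0/q)^q}{\prod_{l=0}^q(1+ls_0/q)}\ge e^{-Cq}.$$

Theorem 1 gives

$$\Phi(g)=\Phi(g_0)-\sum_i\frac1{1+s_i}\int_Mm_0u_i+O(b^{2\beta-2}),\qquad \int_Mm_0u_i\asymp b^{\beta+d-1}.$$

The two prior means of the sum differ by $\Delta\ge cb^\beta e^{-Cq}$. Its standard deviation is $O(b^\beta/\sqrt\nu)$. Both this and the remainder are o(Δ), because β > 2 and d ≥ 2. Finally, $b^\beta=n^{-\beta/d}e^{-2q\beta/d}$, which proves (iii). □
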